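# Lifting Efficient Values to Efficient Decisions in Convex Vector Optimization with Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parametric problem $\min_C f(p,x)$ subject to $x\in\Omega$ and $g(p,x)\in D$, where $C,\Omega,D$ are polyhedral and the data are convex in $x$. For real-analytic data, we prove that every one-sided analytic curve of efficient values is attained by an analytic curve of efficient decisions. The lift can start at any cluster point of the attaining decisions. No error bound, constraint qualification, second-order condition, or uniqueness is assumed. Among semialgebraic ordering cones, this lifting property characterizes the polyhedral ones.

For smooth data with an error bound of exponent $\alpha$, value expansions of order $s$ lift to decision expansions of order $\lfloor\alpha s\rfloor$. For $\alpha=1/2$, the decisions attaining a $C^{1,1}$ family of efficient values on an open parameter set have the Aubin property. This fails for every smaller exponent. Where the frontier is smooth, we deduce an exact second-order Dini formula for the efficient solution map under Robinson regularity, uniform Henig efficiency, and a square-root bound on the fibers.

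## 1. Introduction

Sensitivity analysis of a vector problem has two layers: the map $\Phi$ of efficient values, and the map $S$ of the decisions behind them. A basic question is how much regularity passes from the first layer to the second.

Existing answers impose a form of linear invertibility. Luc, Soleimani-damaneh, and Zamani [10] use injectivity of $\nabla_xf$, and Tung [15] uses strict monotonicity. Bao and Cao [1] replace these by the value-to-decision bound
$$\operatorname{dist}(x,S(p))\le\kappa\operatorname{dist}(f(p,x),\Phi(p))\tag{VDB}$$
for feasible $x$ near the reference point. They derive a second-order Dini formula for $S$ and show that it can fail under a square-root bound. Yet (VDB) is violated by an objective as simple as $(x-p)^2$.

In general, some hypothesis is needed. For $f(x)=(x^3,-x^3)$, the line $(t,-t)$ of efficient values is attained only by $x=t^{1/3}$.

We show that, for analytic data and polyhedral cones, convexity alone removes this obstruction. If $y$ is an efficient value, the decisions attaining it are exactly the solutions of
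$$x\in\Omega,\qquad g(p,x)\in D,\qquad f(p,x)\in y-C .$$
This is a system of convex inequalities, typically without a Slater point. We prove that for such systems the curve selection lemma holds without reparametrization: an explicit substitution removes the fractional powers from any Puiseux solution.

**We obtain four results.** The first three assume that $C,\Omega,D$ are polyhedral and that the data are convex in $x$.

- **(C1)** For analytic data, analytic value curves lift analytically, with any prescribed Dini jet of the attaining decisions (Theorem 4.1).
- **(C2)** For smooth data with an error bound of exponent $\alpha$, value expansions of order $s$ lift to order $\lfloor\alpha s\rfloor$. The decision jets are described by a finite polynomial test (Theorem 4.3).
- **(C3)** Over $C^{1,1}$ value families on open sets, a square-root error bound improves to Lipschitz stability (Theorem 4.5). At smooth parts of the frontier, under the regularity conditions of Proposition 2.4, this yields an exact formula for $D^2S$ (Theorem 4.6).
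- **(C4)** Analytic lifting fails for every nonpolyhedral semialgebraic ordering cone (Theorem 5.1). The order in (C2), and the smoothness and exponent in (C3), are sharp (Examples 5.3 and 5.4).

**Theorem A (analytic value-to-decision transfer).** *Let $C,\Omega,D$ be polyhedral, and let the data be real analytic and convex in $x$. Let $(p(t),y(t))\in\operatorname{gph}\Phi$, $0\le t<\varepsilon$, be analytic at $0$. Let $\bar x$ be a cluster point, as $t\downarrow0$, of feasible decisions attaining $y(t)$. Then there is a curve $x(t)$, analytic at $0$, such that*
$$x(0)=\bar x,\qquad x(t)\in S(p(t)),\qquad f(p(t),x(t))=y(t)\quad\text{for small }t\ge0 .$$

Theorem A is the simplest case of Theorem 4.1. Section 2 sets up the problem and discusses earlier work. Section 3 proves the selection theorem for convex inequalities, and Section 4 applies it to efficient decisions. Section 5 treats sharpness, Section 6 gives applications, and Section 7 concludes.

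## 2. Preliminaries

### 2.1. Basic notation

All spaces are Euclidean. Let $f:P\times X\to Y$ and $g:P\times X\to Z$, and let $C\subset Y$ be a pointed closed convex cone. Put
$$H(p)=\{x\in\Omega:g(p,x)\in D\},\qquad \Phi(p)=\operatorname{Min}_C f(p,H(p)),$$
$$S(p)=\{x\in H(p):f(p,x)\in\Phi(p)\}.$$
The letter $L$ denotes constants that may change from line to line.

Let $F(t)\subset X$ be defined for $t\ge0$, and fix $\bar x$. As in [1], the Dini derivatives are
$$DF=\operatorname*{Lim\,sup}_{t\downarrow0}\frac{F(t)-\bar x}{t},\qquad D^2F(u)=\operatorname*{Lim\,sup}_{t\downarrow0}\frac{F(t)-\bar x-tu}{t^2}.$$
The map is *semi-derivable* at the given order if the inner limit gives the same set. For $F(t)=S(\bar p+t\dot p)$, these sets are written $DS(\bar p,\bar x)(\dot p)$ and $D^2S(\bar p,\bar x,u)(\dot p)$.

**Definition 2.1 (Dini jets).** A *$k$-jet of $F$ at $\bar x$* is a polynomial curve $\pi$ of degree at most $k$ such that $\pi(0)=\bar x$ and
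$$\liminf_{t\downarrow0}\,t^{-k}\operatorname{dist}(\pi(t),F(t))=0 .$$

Thus the constant $\bar x$ is a $0$-jet exactly when it is a cluster point of $F(t)$. The curve $\bar x+tu+t^2w$ is a $2$-jet exactly when $w\in D^2F(u)$. Semi-derivability means that the lower limit is a limit for every such jet.

We use three classical tools.

- *Curve selection* [9]. If $A$ is semianalytic near $a\in\operatorname{cl}A$, there is an analytic curve $\gamma$ with $\gamma(0)=a$ and $\gamma(\tau)\in A$ for small $\tau>0$.
- *The Tarski–Seidenberg theorem* [2]. Projections of semialgebraic sets are semialgebraic.
- *Hoffman's bound* [7]. The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

### 2.2. Efficiency and error bounds

The following assumptions hold throughout, except where Section 5 drops one of them.

| Tag | Assumption |
|---|---|
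| (P) | $C=\{y:\langle c_i,y\rangle\ge0\}$, $D=\{z:\langle d_j,z\rangle\le\delta_j\}$, and $\Omega=\{x:\langle a_l,x\rangle\le\beta_l\}$, with finitely many inequalities. |
| (Cv) | For each parameter $p$ considered, all $\langle c_i,f(p,\cdot)\rangle$ and $\langle d_j,g(p,\cdot)\rangle$ are convex on $X$. |

For nonnegative and nonpositive orthants $C$ and $D$, (Cv) is convexity of the objectives and constraints.

A *value family* is a map $t\mapsto(p(t),y(t))\in\operatorname{gph}\Phi$. Its domain is either $[0,\varepsilon)$, in which case we call it a *value curve*, or an open neighborhood of $0\in\mathbb R^d$. Its *fiber* is
$$\Delta(t)=\{x\in H(p(t)):f(p(t),x)=y(t)\}\subset S(p(t)).$$
When $\Phi(p(t))$ is a singleton, $\Delta(t)=S(p(t))$. List the functions
$$\langle c_i,f(p(t),x)-y(t)\rangle,\qquad\langle d_j,g(p(t),x)\rangle-\delta_j,\qquad\langle a_l,x\rangle-\beta_l$$
as $G_1(t,x),\dots,G_q(t,x)$, and put $\varrho=\max\{0,G_1,\dots,G_q\}$. Each $G_i$ is convex in $x$.

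**Lemma 2.2 (Fibers as convex systems).** $\Delta(t)=\{x:G_i(t,x)\le0\text{ for all }i\}$.

*Proof.* The inequalities say that $x\in H(p(t))$ and $f(p(t),x)\in y(t)-C$. Since $y(t)$ is efficient, the second condition forces $f(p(t),x)=y(t)$. ∎

**Definition 2.3 (Hölder error bound).** Let $0<\alpha\le1$ and $\bar x\in\Delta(0)$. The value family satisfies $(\mathrm{EB}_\alpha)$ at $\bar x$ if, for some $\kappa$ and all $(t,x)$ near $(0,\bar x)$,
$$\operatorname{dist}(x,\Delta(t))\le\kappa\,\varrho(t,x)^\alpha .$$

The analytic theorem does not use this condition. For the smooth theorems, it follows from hypotheses of the kind used in [1], each required for $(t,x)$ near $(0,\bar x)$:

- **(R)** *Robinson regularity:* $\operatorname{dist}(x,H(p(t)))\le L\operatorname{dist}(g(p(t),x),D)$ for $x\in\Omega$.
- **(He)** *Uniform Henig efficiency:* for a fixed convex cone $K$ with $C\setminus\{0\}\subset\operatorname{int}K$, the set $f(p(t),H(p(t)))-y(t)$ meets $-K$ only at $0$.
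- **$(\mathrm V_\alpha)$** *Fiber bound:* $\operatorname{dist}(x,\Delta(t))\le L\|f(p(t),x)-y(t)\|^\alpha$ for $x\in H(p(t))$.

**Proposition 2.4 (Verifying the error bound).** *Let $f,g$ be locally Lipschitz, let the value family be continuous at $0$, and assume (R) and (He). Then, near $(0,\bar x)$,*
$$\operatorname{dist}(x,H(p(t)))+\|f(p(t),x)-y(t)\|\le L\varrho(t,x),\tag{2.1}$$
*and $(\mathrm V_\alpha)$ implies $(\mathrm{EB}_\alpha)$. If one function $\langle c_i,f(p(t),\cdot)\rangle$ is strongly convex, uniformly in $t$, then $(\mathrm V_{1/2})$ holds.*

*Proof.* We suppress $t$. The unit vectors outside $-\operatorname{int}K$ form a compact set disjoint from $-C$. Hence (He) gives
$$\|f(p,x')-y\|\le L\operatorname{dist}(f(p,x')-y,-C)\qquad(x'\in H(p)).\tag{2.2}$$
Hoffman's bound and (R) provide $x'\in H(p)$ with $\|x-x'\|\le L\varrho$. By Hoffman's bound for $-C$, the right side of (2.2) is then at most $L\varrho$. This proves (2.1). Applying $(\mathrm V_\alpha)$ to $x'$ proves $(\mathrm{EB}_\alpha)$, since $\varrho$ is small near $(0,\bar x)$.

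For the last claim, take $x\in H(p)$ and $x^\circ\in\Delta$. Put $v=f(p,x)-y$ and $z=(x+x^\circ)/2\in H(p)$. Convexity gives $f(p,z)-y\in v/2-C$, so $\|f(p,z)-y\|\le L\|v\|$ by (2.2). Strong convexity with modulus $\mu$ now gives
$$\tfrac\mu8\|x-x^\circ\|^2\le\tfrac12\langle c_i,v\rangle-\langle c_i,f(p,z)-y\rangle\le L\|v\|.\qquad∎$$

### 2.3. Earlier results and how the present ones differ

The closest work on decision recovery is [1]. It allows nonconvex data, so its theorem is not contained in ours. Classical stability theory under quadratic growth and a constraint qualification gives Hölder exponent $1/2$ [3, 5]. Solutions of smooth strongly convex programs need not be Lipschitz [14].

Our statements are modeled on the perturbation theory of polynomial roots. For real-rooted polynomials, analytic coefficients give analytic roots (Rellich [13]), and sufficiently smooth coefficients give Lipschitz roots (Glaeser [6], Bronshtein [4]). Without real-rootedness one obtains only Sobolev regularity [11, 12]. Here convexity plays the part of real-rootedness.

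For linear inequalities, the absence of fractional powers follows from linear programming over ordered fields, as in Jeroslow [8]. We know of no earlier version for nonlinear convex inequalities.

| Source | Hypothesis for recovery | Conclusion |
|---|---|---|
| Luc et al. [10] | injective $\nabla_xf$, strict efficiency | first-order derivative of $S$ |
| Tung [15] | strictly monotone $\nabla_xf$ | second-order derivative of $S$ |
| Bao–Cao [1] | linear (VDB) | second-order Dini formula |
| Theorem 4.1 | convex analytic data, polyhedral sets | analytic lifts |
| Theorem 4.5 | convex $C^4$ data, polyhedral sets, $(\mathrm{EB}_{1/2})$ | Lipschitz fibers over $C^{1,1}$ values |

## 3. Analytic curve selection for convex systems

### 3.1. Standing setup

A function $G(t,x)$, analytic near $(0,\bar x)\in\mathbb R\times\mathbb R^m$, is *fiberwise convex* if $G(t,\cdot)$ is convex on a fixed ball about $\bar x$ for all small $t>0$.

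A convergent Puiseux curve starting at $\bar x$ can be sorted by exponents modulo $1$:
$$x^*(t)=\xi_0(t)+\sum_{j=1}^{b-1}t^{j/b}\,\xi_j(t),\tag{3.1}$$
where the $\xi_j$ are analytic at $0$ and $\xi_0(0)=\bar x$. For $N>0$, define its *rounding*
$$x^N(t)=\xi_0(t)+\sum_{j=1}^{b-1}N^{(b-j)^2}\,t\,\xi_j(t).\tag{3.2}$$
This curve is analytic and starts at $\bar x$.

### 3.2. Removing fractional powers

The first lemma says that terms with different fractional exponents cannot cancel inside a convex function.

**Lemma 3.1 (No cancellation).** *Let $Q\ge0$ be a nonzero convex polynomial on $\mathbb R^{b-1}$ with $Q(0)=0$. Suppose that $\sum_j j\gamma_j$ has the same residue modulo $b$ for all monomials $u^\gamma$ of $Q$. Then $Q(\mathbf 1)>0$, where $\mathbf 1=(1,\dots,1)$.*

*Proof.* Suppose $Q(\mathbf 1)=0$. By convexity, $Q$ vanishes on the segment $[0,\mathbf 1]$. Being a polynomial, it vanishes on the line $\mathbb R\mathbf 1$. For $0<\theta<1$,
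$$Q((1-\theta)u+\tau\mathbf 1)\le(1-\theta)Q(u)+\theta Q(\tau\mathbf 1/\theta)=(1-\theta)Q(u).$$
Letting $\theta\downarrow0$ gives $Q(u+\tau\mathbf 1)\le Q(u)$ for all $u$ and all real $\tau$. Hence $Q$ is invariant along $\mathbf 1$, that is, $\sum_j\partial_jQ=0$.

If $r$ is the common residue, the monomials of $\partial_jQ$ have residue $r-j$. These residues are distinct for $j=1,\dots,b-1$. Therefore every $\partial_jQ$ vanishes, and $Q=0$, a contradiction. ∎

**Lemma 3.2 (Rounding preserves convex inequalities).** *Let $G$ be analytic and fiberwise convex, and suppose $G(t,x^*(t))\le0$ for small $t>0$. Then, for each sufficiently large $N$, we have $G(t,x^N(t))\le0$ for small $t>0$.*

*Proof.* We may assume $b\ge2$. For $\sigma\in\mathbb R^{b-1}$ near $0$, put
$$\Gamma(t,\sigma)=G\Bigl(t,\ \xi_0(t)+\sum_{j=1}^{b-1}\sigma_j\xi_j(t)\Bigr).$$
This convergent power series is convex in $\sigma$ on a fixed ball for small $t>0$. Write $\Gamma=\Lambda+R$, where $\Lambda$ collects the monomials of degree at most one in $\sigma$. Then $R(t,\cdot)$ is convex and nonnegative.

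Assign to $t^e\sigma^\gamma$ the *weight* $e+\frac1b\sum_jj\gamma_j$. Put $\sigma^*(t)=(t^{1/b},\dots,t^{(b-1)/b})$.

*Step 1: the nonlinear part.* Suppose $R\not\equiv0$, and let $\rho$ be the least weight of its monomials. As $t\downarrow0$,
$$t^{-\rho}R\bigl(t,\,t^{1/b}u_1,\dots,t^{(b-1)/b}u_{b-1}\bigr)\longrightarrow Q(u)\qquad(u\in\mathbb R^{b-1}).$$
Here $Q$ is obtained by setting $t=1$ in the finitely many monomials of weight $\rho$. For a given $\gamma$, at most one exponent $e$ has this weight, so $Q\ne0$.

The polynomial $Q$ is convex and nonnegative, and $Q(0)=0$. Its monomials satisfy $\sum_jj\gamma_j\equiv b\rho\pmod b$. Lemma 3.1 therefore gives
$$R(t,\sigma^*(t))\sim Q(\mathbf 1)\,t^\rho,\qquad Q(\mathbf 1)>0.\tag{3.3}$$

*Step 2: the affine part dominates.* The hypothesis reads
$$0\le R(t,\sigma^*(t))\le-\Lambda(t,\sigma^*(t)).\tag{3.4}$$
If $\Lambda\equiv0$, then (3.3) forces $R\equiv0$, and the lemma holds.

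Otherwise, the monomials of $\Lambda$ have pairwise distinct weights. Let $-c\,t^{e_0}\sigma_l$ be the one of least weight $\lambda=e_0+l/b$, with the convention $\sigma_0=1$. By (3.3) and (3.4), $c>0$ and *every monomial of $\Gamma$ has weight at least $\lambda$*.

*Step 3: substitution.* Set $\sigma_j=N^{(b-j)^2}t$. A monomial $t^e\sigma^\gamma$ of weight $\omega$ becomes
$$N^{\sum_j\gamma_j(b-j)^2}\,t^{e+|\gamma|},\qquad\text{where}\quad e+|\gamma|=\omega+\tfrac1b\sum_j\gamma_j(b-j).$$
Thus every power of $t$ that occurs is at least $\nu=\lceil\lambda\rceil$. A monomial contributes to $t^\nu$ only if
$$\sum_j\gamma_j(b-j)\le b(\nu-\lambda).$$

If $l=0$, then $\nu=\lambda$. Only $\gamma=0$ contributes, and the coefficient of $t^\nu$ is $-c$.

If $l\ge1$, then $b(\nu-\lambda)=b-l$. Every contributing monomial satisfies
$$\sum_j\gamma_j(b-j)^2\le\Bigl(\sum_j\gamma_j(b-j)\Bigr)^2\le(b-l)^2,$$
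with equality throughout only for $\sigma^\gamma=\sigma_l$. The coefficient of $t^\nu$ is therefore a polynomial in $N$ with leading term $-cN^{(b-l)^2}$.

In both cases, for large $N$, the analytic function $G(t,x^N(t))$ has a negative leading coefficient. ∎

### 3.3. The selection theorem

**Theorem 3.3 (Curve selection without reparametrization).** *Let $G_1,\dots,G_q$ be analytic near $(0,\bar x)$ and fiberwise convex. Suppose that $(0,\bar x)$ lies in the closure of*
$$A=\{(t,x):t>0,\ G_i(t,x)\le0\text{ for all }i\}.$$
*Then there is a curve $x(t)$, analytic at $0$, with $x(0)=\bar x$ and $(t,x(t))\in A$ for small $t>0$.*

*Proof.* Curve selection gives an analytic curve $(t(\tau),x(\tau))$ that starts at $(0,\bar x)$ and lies in $A$ for small $\tau>0$. After an analytic change of parameter, $t(\tau)=\tau^b$. This gives a solution of the form (3.1). Choose $N$ so large that Lemma 3.2 applies to every $G_i$, and take $x=x^N$. ∎

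For example, the system $x_1^2\le x_2$, $x_2^2\le tx_1$ has the solution $(t^{1/3},t^{2/3})$. Its rounding is $(N^4t,Nt)$, which solves the system for $N\ge1$ and small $t>0$.

## 4. Sensitivity of efficient decisions

### 4.1. Analytic value curves

**Theorem 4.1 (Analytic lifting).** *Assume (P) and (Cv). Let the value curve be analytic at $0$, and let $f,g$ be analytic near $(p(0),\bar x)$. Then every $k$-jet $\pi$ of $\Delta$ at $\bar x$, for any $k\ge0$, is realized by a curve $x(t)$ that is analytic at $0$:*
$$x(t)\in\Delta(t)\quad\text{for small }t\ge0,\qquad x(t)=\pi(t)+O(t^{k+1}).$$
*In particular, if $\bar x$ is a cluster point of $\Delta(t)$ as $t\downarrow0$, then $\Delta$ is semi-derivable at first and second order. Moreover, $D\Delta\ne\emptyset$, and $D^2\Delta(u)\ne\emptyset$ for every $u\in D\Delta$.*

*Proof.* The functions $G_i(t,\pi(t)+t^k\zeta)$ are analytic near $(0,0)$ and convex in $\zeta$. Since $\pi$ is a $k$-jet, they are all nonpositive along a sequence $(t_\nu,\zeta_\nu)\to(0,0)$ with $t_\nu>0$.

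Theorem 3.3 gives an analytic solution $\zeta(t)$ with $\zeta(0)=0$. By Lemma 2.2, the curve $x(t)=\pi(t)+t^k\zeta(t)$ lies in $\Delta(t)$; at $t=0$ this follows by continuity. The last assertions follow by taking $k=0,1,2$. ∎

**Corollary 4.2 (Ramification and two-sided lifts).** *Let $f,g$ be analytic, and let $\bar x$ be a cluster point of $\Delta(t)$ as $t\downarrow0$.*

1. *If the value curve is analytic in $t^{1/b}$, it has a lift from $\bar x$ that is analytic in $t^{1/b}$.*
2. *Suppose $p(t)$ is analytic and $\Delta(t)=\{x(t)\}$ for $t>0$. Then $x(t)$ extends analytically in $t^{1/b}$ to $t=0$ if and only if $y(t)$ is analytic in $t^{1/b}$.*
3. *If $H\equiv X$ and the value family is analytic on $(-\varepsilon,\varepsilon)$, it has an analytic lift on a two-sided neighborhood of $0$.*

*Proof.* For (1), apply Theorem 4.1 in the variable $t^{1/b}$. Part (2) follows from (1) and the identity $y=f(p,x)$. In (3), this identity extends to negative $t$ by analytic continuation. ∎

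### 4.2. Expansions of finite order

For smooth data, flat terms can hide the decisions (Example 5.2). An error bound of any positive exponent prevents this.

**Theorem 4.3 (Finite-order lifting).** *Assume (P) and (Cv), and let $f,g$ be $C^\infty$. Suppose the value curve has a Taylor expansion of integer order $s\ge1$ at $0$, with remainder $o(t^s)$. Suppose also that $(\mathrm{EB}_\alpha)$ holds at $\bar x\in\Delta(0)$.*

*Let $0\le k\le\alpha s$. A polynomial $\pi$ of degree at most $k$ with $\pi(0)=\bar x$ is a $k$-jet of $\Delta$ if and only if it is the degree-$k$ truncation of a polynomial $\hat\pi$, of degree at most $s$, such that*
$$\varrho(t,\hat\pi(t))=o(t^s).\tag{4.1}$$
*In that case $\operatorname{dist}(\pi(t),\Delta(t))=o(t^k)$. The constant $\bar x$ is a $0$-jet, and every $k$-jet extends to a $\lfloor\alpha s\rfloor$-jet.*

*Proof.* If (4.1) holds, then $(\mathrm{EB}_\alpha)$ gives $\operatorname{dist}(\hat\pi(t),\Delta(t))=o(t^{\alpha s})$. So every truncation of $\hat\pi$ at a degree $k\le\alpha s$ is within $o(t^k)$ of $\Delta(t)$. Also $\varrho(t,\bar x)=O(t)$, whence
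$$\operatorname{dist}(\bar x,\Delta(t))=O(t^\alpha).\tag{4.2}$$
It remains to construct $\hat\pi$ from a $k$-jet $\pi$.

*Step 1: convex polynomial approximation.* Write $h=x-\bar x$, and fix an even integer $M$ with $M\alpha>s$. In $G_i$, replace the value curve by its Taylor polynomial. Let $T_i(t,x)$ be the Taylor polynomial of degree $M+1$ of the resulting smooth function at $(0,\bar x)$. Since $M>s$, there is a constant $L_0$ such that
$$|G_i-T_i|+\|\nabla_x^2(G_i-T_i)\|\le o(t^s)+L_0\|h\|^M,\tag{4.3}$$
uniformly for $x$ near $\bar x$. Put
$$\widetilde G_i=T_i+t^s\|h\|^2+L_0\|h\|^{M+2}.$$
The Hessian of the added terms is at least $2t^s+L_0(M+2)\|h\|^M$ times the identity. By (4.3) and convexity of $G_i$, the polynomial $\widetilde G_i$ is fiberwise convex.

*Step 2: selection.* Choose $t_\nu\downarrow0$ and $x_\nu\in\Delta(t_\nu)$ with
$$x_\nu=\pi(t_\nu)+o(t_\nu^k),\qquad\|x_\nu-\bar x\|=O(t_\nu^\alpha).$$
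For $k\ge1$ the second condition is automatic, and for $k=0$ it is supplied by (4.2). By (4.3), $\widetilde G_i(t_\nu,x_\nu)\le o(t_\nu^s)$. Hence the system
$$\widetilde G_i(t,\pi(t)+t^k\zeta)-t^sz\le0\qquad(i=1,\dots,q)$$
has solutions $(t_\nu,\zeta_\nu,z_\nu)\to0$. It is fiberwise convex in $(\zeta,z)$. Theorem 3.3 gives an analytic solution with $\zeta(0)=0$ and $z(0)=0$.

Put $x(t)=\pi(t)+t^k\zeta(t)$. Then $x(t)-\bar x=O(t)$, and (4.3) yields $G_i(t,x(t))\le o(t^s)$. Truncating $x(t)$ at degree $s$ changes each $G_i$ by $O(t^{s+1})$. This truncation is the required $\hat\pi$. ∎

Condition (4.1) is a finite sign test. For each $i$, the first nonzero coefficient of $G_i(t,\hat\pi(t))$ of order at most $s$, if there is one, must be negative.

### 4.3. Lipschitz stability from a square-root bound

Convexity will show that difference quotients grow at most like $\log^2(1/r)$ at scale $r$. The next lemma, a Newton polygon argument, excludes such slow growth for algebraic functions.

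**Lemma 4.4 (No slow growth).** *Let $\phi,\hat\phi:(0,r_0]\to(0,\infty)$ satisfy $B^{-1}\le\phi/\hat\phi\le B$. Suppose that $\Pi(r,\hat\phi(r))=0$ for all $r$, where $\Pi$ is a nonzero polynomial of degree at most $\delta$. Suppose also that, for some $A\ge0$,*
$$\phi(2^{-n}r)\le(1+An)^2\phi(r)\qquad(0<r\le r_0,\ n\in\mathbb N).\tag{4.4}$$
*Then $\phi(2^{-n}r)\le L\phi(r)$ for all such $r$ and $n$, where $L$ depends only on $A,B,\delta$.*

*Proof.* The polynomial $\Pi$ has at most $E=(\delta+1)^2$ monomials. At each $r$ their values sum to zero. So there are two of them, with exponents $(i,j)\ne(i',j')$, whose absolute values have ratio in $[1,E]$. Choose such a pair and call it the *type* of $r$.

Suppose $r$ and $2^{-n}r$ have the same type, and put $\Theta=\hat\phi(2^{-n}r)/\hat\phi(r)$. Then
$$E^{-1}\le2^{-n(i-i')}\Theta^{j-j'}\le E.$$
If $j=j'$, this bounds $n$. Otherwise $E^{-1}2^{n\gamma}\le\Theta\le E2^{n\gamma}$, where $\gamma=(i-i')/(j-j')$.

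If $\gamma\le0$, then $\Theta\le E$. If $\gamma>0$, then $\gamma\ge1/\delta$, and (4.4) gives $2^{n/\delta}\le EB^2(1+An)^2$, which again bounds $n$. Using (4.4) whenever $n$ is bounded, we obtain in all cases
$$\phi(2^{-n}r)\le L_0\phi(r),\qquad L_0=L_0(A,B,\delta)\ge1.$$

Now consider any progression $2^{-n}r,\dots,r/2,r$. Starting from its smallest point, jump to the largest point of the same type. If that point is not $r$, double it and repeat. No type is used twice, and there are at most $E^2$ types. Thus $L=(L_0(1+A)^2)^{E^2}$ works. ∎

**Theorem 4.5 (Lipschitz lifting).** *Assume (P) and (Cv), and let $f,g$ be $C^4$. Let the value family be $C^{1,1}$ on an open neighborhood of $0\in\mathbb R^d$, and assume $(\mathrm{EB}_{1/2})$ at $\bar x\in\Delta(0)$. Then $\Delta$ has the Aubin property at $(0,\bar x)$. That is,*
$$\operatorname{dist}(x,\Delta(t'))\le L\|t'-t\|$$
*for all $t,t'$ near $0$ and all $x\in\Delta(t)$ near $\bar x$.*

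*Proof.* Fix $t_0$ near $0$, a point $x_0\in\Delta(t_0)$ near $\bar x$, and a unit vector $e$. No constant below depends on these choices. Write $G_i(r,x)$, $\varrho(r,x)$, and $\Delta(r)$ for the objects at $t_0+re$. Put
$$d(r)=\operatorname{dist}(x_0,\Delta(r)),\qquad\phi(r)=1+d(r)/r .$$
The error bound gives $d(r)\le L_1\sqrt r$ on an interval $(0,r_0]$. We take $r_0$ so small that all points used below lie where the hypotheses hold.

*Step 1: slow growth.* Let $x_1\in\Delta(2r)$ be nearest to $x_0$, and put $z=(x_0+x_1)/2$. We have $G_i(0,x_0)\le0$ and $G_i(2r,x_1)\le0$. Since $\partial_rG_i$ is Lipschitz,
$$G_i(r,x_0)\le r\,\partial_rG_i(r,x_0)+Lr^2,\qquad G_i(r,x_1)\le-r\,\partial_rG_i(r,x_1)+Lr^2.$$
Averaging and using convexity gives $\varrho(r,z)\le L(r\,d(2r)+r^2)$. The error bound then yields
$$d(r)\le\tfrac12d(2r)+L\sqrt{r\,d(2r)+r^2}.$$
It follows that $\sqrt{\phi(r)}\le\sqrt{\phi(2r)}+A$ for a constant $A$. Since $\phi\ge1$, iteration gives (4.4).

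*Step 2: an algebraic model.* The error bound gives the exact penalty identity
$$d(r)=\min_{\|h\|\le L_1\sqrt r}\bigl\{\|h\|+\kappa\,\varrho(r,x_0+h)^{1/2}\bigr\}.\tag{4.5}$$
Let $T_i(r,h)$ be the cubic Taylor polynomial of $G_i(0,\cdot)$ at $x_0$, plus $r$ times the linear Taylor polynomial of $\partial_rG_i(0,\cdot)$ at $x_0$. For $\|h\|\le L_1\sqrt r$,
$$|G_i(r,x_0+h)-T_i(r,h)|\le L(r^2+r\|h\|^2+\|h\|^4)\le Lr^2 .$$
Define $\hat d$ by (4.5) with $T_i$ in place of $G_i$, and put $\hat\phi=1+\hat d/r$. Then $|d-\hat d|\le Lr$. Hence $\phi/\hat\phi$ is bounded above and below by positive constants.

By the Tarski–Seidenberg theorem, the graph of $\hat\phi$ is described by sign conditions on a fixed finite list of polynomials. Their variables are $r$, the value of $\hat\phi$, and the coefficients of the $T_i$. Fix these coefficients and discard the polynomials that become identically zero.

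The graph has empty interior, so one of the remaining polynomials vanishes at each of its points. Their product is a nonzero polynomial $\Pi$, of uniformly bounded degree, with $\Pi(r,\hat\phi(r))=0$.

*Step 3: conclusion.* Given $r\le r_0$, choose $n$ with $2^nr\in(r_0/2,r_0]$. Lemma 4.4 gives
$$\phi(r)\le L\phi(2^nr)\le L\bigl(1+L_1\sqrt{2/r_0}\bigr).$$
Thus $d(r)\le Lr$. ∎

Taking $f=0$ and the constraint $x^2\le p(t)$ recovers Glaeser's theorem that the square root of a nonnegative $C^{1,1}$ function on an open set is locally Lipschitz.

### 4.4. Second-order semi-derivability of $S$

Together, the last two theorems describe the whole efficient solution map.

**Theorem 4.6 (Exact Dini formula under a square-root bound).** *Assume (P), assume (Cv) for $p$ near $\bar p$, and let $f,g$ be $C^\infty$. Let $\bar x\in S(\bar p)$ and $\bar y=f(\bar p,\bar x)$. Suppose that:*

1. *near $(\bar p,\bar y)$, $\operatorname{gph}\Phi$ is a $C^\infty$ submanifold whose projection to $P$ is a submersion;*
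2. *conditions (R), (He), and $(\mathrm V_{1/2})$ hold at $\bar x$, uniformly for $(p,y)\in\operatorname{gph}\Phi$ near $(\bar p,\bar y)$.*

*Then $S$ has the Aubin property at $(\bar p,\bar x)$. Along every ray $p(t)=\bar p+t\dot p$, it is semi-derivable at first and second order, and $DS(\bar p,\bar x)(\dot p)\ne\emptyset$.*

*For every $u\in DS(\bar p,\bar x)(\dot p)$, the set $D^2S(\bar p,\bar x,u)(\dot p)$ is nonempty. It consists exactly of those $w$ for which some curve*
$$\hat\pi(t)=\bar x+tu+t^2w+t^3w_3+t^4w_4$$
*satisfies*
$$\operatorname{dist}\bigl(\hat\pi(t),H(p(t))\bigr)+\operatorname{dist}\bigl(f(p(t),\hat\pi(t)),\Phi(p(t))\bigr)=o(t^4).\tag{4.6}$$

*Proof.* Parametrize $\operatorname{gph}\Phi$ locally as $(p,y(p,\theta))$. Choose a smooth map $\Theta$, defined near $(\bar p,\bar y)$, with $\Theta(p,y(p,\theta))=\theta$. By Proposition 2.4 and Theorem 4.5, the fiber map $\Delta(p,\theta)$ has the Aubin property.

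Every $x\in S(p)$ with $(p,x)$ near $(\bar p,\bar x)$ lies in $\Delta(p,\theta)$ for $\theta=\Theta(p,f(p,x))$. Varying $p$ with $\theta$ fixed proves the Aubin property of $S$. In particular, $\bar x$ is a $0$-jet of $t\mapsto S(p(t))$.

Let $\pi$ be a $k$-jet of this map with $k\le2$, realized by points $x_\nu\in S(p(t_\nu))$. Put
$$\theta(t)=\Theta\bigl(p(t),f(p(t),\pi(t))\bigr),\qquad\theta_\nu=\Theta\bigl(p(t_\nu),f(p(t_\nu),x_\nu)\bigr).$$
Then $\theta_\nu-\theta(t_\nu)=o(t_\nu^k)$. By the Aubin property of $\Delta$, the polynomial $\pi$ is a $k$-jet of $t\mapsto\Delta(p(t),\theta(t))$.

The corresponding value curve is smooth, so Theorem 4.3 applies with $s=4$ and $\alpha=1/2$. It shows that $\pi$ is within $o(t^k)$ of $S(p(t))$ and extends to a $2$-jet. It also supplies $\hat\pi$ with residual $o(t^4)$, and (2.1) turns this into (4.6).

Conversely, suppose (4.6) holds. Choose $y_t\in\Phi(p(t))$ within $o(t^4)$ of $f(p(t),\hat\pi(t))$. Then $y_t\to\bar y$, and the residual of $\hat\pi(t)$ for the pair $(p(t),y_t)$ is $o(t^4)$. The error bound gives $\operatorname{dist}(\hat\pi(t),S(p(t)))=o(t^2)$. ∎

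The counterexample in [1] has two equal objectives $(x_1-p)^2+(x_2-p^2)^2$ and an inactive constraint. With $\dot p=1$ and $u=(1,0)$, the formula based on (VDB) returns all of $\mathbb R^2$. Condition (4.6) returns the correct set $\{(0,1)\}$.

## 5. Sharpness of the hypotheses

### 5.1. The ordering cone

Call $f(p,\cdot)$ *$C$-convex* if $\langle c,f(p,\cdot)\rangle$ is convex for every $c$ that is nonnegative on $C$. For polyhedral $C$, this is the condition on $f$ in (Cv).

**Theorem 5.1 (Polyhedrality is necessary).** *Let $C$ be a pointed closed convex semialgebraic cone that is not polyhedral. There is a polynomial map $f:\mathbb R\times\mathbb R^2\to Y$, quadratic and $C$-convex in $x$, with the following property. For the unconstrained problem and all small $t\ge0$, the value $0$ is efficient and is attained only at $(t^{1/3},t^{2/3})$.*

*Hence, among semialgebraic ordering cones, Theorem A holds exactly for the polyhedral ones.*

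*Proof.* *Step 1: a curved section.* Take a compact semialgebraic base of $C$. Its relative boundary contains a dense finite union of connected analytic hypersurfaces. If all of them were flat, the base would be a polytope. So some planar section $B$ has a boundary point of positive curvature.

Let $V$ be the three-dimensional space spanned by $B$. Choose coordinates $(y_1,y_2,y_3)$ on $V$ in which $B\subset\{y_1=1\}$, the curved point is $(1,0,0)$, and $B$ is given near that point by
$$y_3\ge\tfrac12y_2^2+o(y_2^2).$$
By convexity, $y_3>0$ on the rest of $B$. The cone $C\cap V$ is generated by $B$.

*Step 2: the objective.* Put
$$M_1=x_1^2-x_2,\qquad M_2=x_1x_2-t,\qquad M_3=x_2^2-tx_1,$$
and define $f=(M_1+RM_3,\,M_2,\,M_3)\in V$.

The quadratic part of $f$ is $(h_1^2+Rh_2^2,\,h_1h_2,\,h_2^2)$. When normalized to $y_1=1$, it satisfies $y_2^2\le y_3\le1/R$. For large $R$ it therefore lies in $B$, so $f$ is $C$-convex.

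*Step 3: efficiency.* Let $\theta=t^{1/3}>0$, and put
$$\ell(y)=\theta^2y_1-\theta y_2+(1-R\theta^2)y_3 .$$
For small $\theta$, the functional $\ell$ is positive on $B$. Near $(1,0,0)$ this follows from $y_3\ge y_2^2/3$ and the negative discriminant of $\theta^2-\theta y_2+(1-R\theta^2)y_2^2/3$. Elsewhere on $B$, the coordinate $y_3$ is bounded away from zero.

With $h=(x_1-\theta,\,x_2-\theta^2)$, direct expansion gives
$$\ell(f(t,x))=\theta^2h_1^2-\theta h_1h_2+h_2^2 .$$
This form is positive definite. Thus $f(t,x)\in-C$ forces $h=0$, and at that point $f=0$.

For $t=0$, the inclusion $f(0,x)\in-C$ forces $x_2=0$ through the third coordinate, and then $x_1=0$ through the first. ∎

### 5.2. Convexity, smoothness, and exponents

**Example 5.2 (The other hypotheses of Theorem A).** Quasiconvexity does not suffice, as $f=(x^3,-x^3)$ shows.

Analyticity cannot be replaced by $C^\infty$ smoothness. Take $f(t,x)=e^{-1/t}(x-\sqrt t)^2$ for $t>0$, and $f=0$ for $t\le0$. The optimal value is $0$, and for $t>0$ the minimizer is $\sqrt t$.

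With constraints, lifts may be only one-sided. Minimizing $(x_1-t)^2+(x_2+t)^2$ over $\mathbb R^2_+$ gives the value $t^2$ and the solution $(\max\{t,0\},\max\{-t,0\})$.

**Example 5.3 (The required smoothness of the values).** Let $m$ be even, let $C=\mathbb R^2_+$, and take $f(p,x)=(x^m,(x-p)^m)$ on $\mathbb R$. For $p\ge0$ the efficient set is $[0,p]$.

Any choice $x(t)\in[0,p(t)]$ defines a value family with $\Delta(t)=\{x(t)\}$. It satisfies $(\mathrm{EB}_{1/m})$ with $\kappa=1$, because $(a+h)^m-a^m\ge h^m$ for $a,h\ge0$.

First take $p=t^k$ and $x(t)=t^k(2+\sin(1/t))/4$. Then $y(t)=O(t^{mk})$, but $x$ has no expansion of order $k$. So the remainder $o(t^s)$ in Theorem 4.3 cannot be replaced by $O(t^s)$.

Next take $m=2$, $p=t^2$, and $x(t)=t^2(2+\sin|t|^{-\beta})/4$ with $1<\beta<3$. Near $0$ we have $\|y'\|\le L|t|^{3-\beta}$ and $\|y''\|\le L|t|^{2-2\beta}$. Hence $y\in C^{1,\gamma}$ with $\gamma=(3-\beta)/(1+\beta)$, while $x'$ is unbounded. As $\beta\downarrow1$, $\gamma\uparrow1$. So $C^{1,1}$ cannot be weakened to $C^{1,\gamma}$ with $\gamma<1$ in Theorem 4.5.

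**Example 5.4 (The exponent $1/2$).** Identify $X=\mathbb R^2$ with $\mathbb C$, and let $b$ be a positive even integer. For $p\in\mathbb R^2$, put $\omega=p_1+ip_2^{b+1}$ and
$$H(p)=\{x:|\operatorname{Re}x|\le p_2^b,\ |\operatorname{Im}x|\le p_2^b\},\qquad f(p,x)=(\omega x,-\omega x)\in\mathbb R^4 .$$
With $C=\mathbb R^4_+$, every feasible value is efficient.

The polynomial value family $y(p)=(p_2^{2b+1},-p_2^{2b+1})$ has the unique lift $x(p)=p_2^{2b+1}/\omega$, with $x(p)=0$ when $p_2=0$. The constraints and the objectives give, respectively,
$$|x-x(p)|\le L(p_2^b+\varrho),\qquad|x-x(p)|\le L\varrho/|p_2|^{b+1}.$$
Use the first bound when $\varrho\ge|p_2|^{2b+1}$, and the second otherwise. This proves $(\mathrm{EB}_\alpha)$ with $\alpha=b/(2b+1)$.

However, $|\partial x/\partial p_1|=1/|p_2|$ at $p_1=0$. Since $b$ is arbitrary, Theorem 4.5 fails for every $\alpha<1/2$, even with polynomial data.

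## 6. Applications

### 6.1. The four-criteria portfolio model

The model in [1] has objectives
$$f(p,x)=\bigl(-\mu(p)^\top x,\ x^\top\Sigma(p)x,\ -s(p)^\top x,\ \|x-x^0\|^2\bigr)$$
and ordering cone $\mathbb R^4_+$. Its constraints are a budget equation, finite box bounds, and $A(p)x\le b(p)$. Assume $\Sigma(p)\succeq0$, so that (P) and (Cv) hold.

Each fiber is convex and the fourth objective is strictly convex. Therefore each efficient value is attained by exactly one portfolio. Write $\Delta(t)=\{x(t)\}$.

**Corollary 6.1 (Efficient portfolios).**

1. *If the data and the value curve are analytic, then $x(t)$ is analytic at $0$.*
2. *Suppose the data are $C^\infty$ and (R) and (He) hold. Then a value expansion of order $2k$ gives an expansion of $x(t)$ of order $k$, and a $C^{1,1}$ value family on an open set gives a Lipschitz map $x(t)$ near $0$.*

*Proof.* By compactness and Lemma 2.2, $x(t)\to x(0)$ as $t\to0$. Part (1) follows from Theorem 4.1. For (2), the fourth objective is strongly convex, so Proposition 2.4 gives $(\mathrm{EB}_{1/2})$. Apply Theorems 4.3 and 4.5. ∎

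Part (1) needs no linear independence condition, recession condition, Henig efficiency, or (VDB).

### 6.2. Scalar convex programs

For a single objective, $\Phi(p)$ consists of the optimal value $v(p)$ and $\Delta=S$. Condition (He) is automatic, and $(\mathrm V_{1/2})$ is uniform quadratic growth. Corollary 4.2, Proposition 2.4, and Theorem 4.5 give the following.

**Corollary 6.2 (The optimal value controls the solutions).** *Consider a parametric program with a convex objective, finitely many convex inequality constraints, and attained minima.*

1. *Suppose the data and $p(t)$ are analytic and $\Omega$ is bounded. If $v(p(t))$ is analytic in $t^{1/b}$ at $0$, then some curve of optimal solutions is analytic in $t^{1/b}$.*
2. *Suppose the data are $C^4$, and (R) and uniform quadratic growth hold near $(\bar p,\bar x)\in\operatorname{gph}S$. If $v$ is $C^{1,1}$ near $\bar p$, then $S$ has the Aubin property at $(\bar p,\bar x)$.*

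For instance, $x^4/4-tx$ has the minimizer $t^{1/3}$, and the same denominator appears in its value $-\frac34t^{4/3}$. Part (1) says that, for unique minimizers, such an agreement always occurs.

## 7. Conclusion

For convex analytic problems with polyhedral cones, regularity passes from efficient values to efficient decisions at every order, without a stability assumption. The reason is Lemma 3.2: rounding fractional exponents preserves convex inequalities. For smooth data, a Hölder error bound gives the corresponding finite-order statement, and exponent $1/2$ is the exact threshold for Lipschitz lifting.

Regularity of the values is an input to all these results. Theorem 4.6, in particular, does not cover corners or boundary points of the frontier. Describing the whole map $S$ at such points remains open here.
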